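\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Ns}{N_{\rm safe}}
\newcommand{\Nf}{N_{\rm free}}
\newcommand{\age}{\operatorname{age}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The Episode Complexity of Anytime Safe\\ Reinforcement Learning in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many episodes are needed to find an $\eps$-KKT point of a constrained reinforcement learning problem when every executed policy must be safe. We work in the setting of Mestres, Marzabal and Cort\'es, with $d$ policy parameters. We introduce RL-TRAP, an algorithm that combines importance-weighted models of the value functions with a coarse exploration of the safe set, and we prove lower bounds valid for all algorithms. Up to logarithmic factors, the minimax number of episodes is $\eps^{-2}$ for $d\le2$, $\eps^{-7/3}$ for $d=3$, and $\eps^{-3}$ for every $d\ge13$. In the nine remaining dimensions it lies between $\eps^{-3+2/d}$ and $\eps^{-3}$. We also show that $\eps^{-2}$ episodes suffice for $d=3$ if unsafe policies may be executed. Hence safety during training has a polynomial price, even under a uniform constraint qualification.
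\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent that trains on a physical system must respect safety constraints while it learns. It can then only execute policies whose safety it has inferred from earlier data. Such data are expensive, so it matters how many episodes a safe learner needs, and how many of them are due to the safety requirement.

\smallskip\noindent\textsc{Literature Review:}
Mestres, Marzabal and Cort\'es~\cite{MMC} propose RL-SGF, a sampled discretization of the Safe Gradient Flow~\cite{AC} related to the Moving Balls Algorithm~\cite{AST}. They show that an update is safe with high probability if the batch size exceeds a threshold that depends on the realized estimates. They also show that some iterate is an $\eps$-KKT point, assuming that all iterates are estimated to be safe. This asks for order $\eps^{-2}$ iterations of at least order $\eps^{-2}$ episodes each. The two results do not give an a priori budget for a safe run. The extension~\cite{MMC2} covers off-policy data and almost sure convergence. The more recent~\cite{M26} allows biased estimates, and its non-asymptotic bound amounts to order $\eps^{-6}$ episodes.

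The best total budgets we know of for safely reaching a KKT point are $\Ot(\eps^{-7})$, using log barriers~\cite{UAKK}, and $\Ot(\eps^{-6})$ for a single constraint~\cite{UL}. Both need only a generic stochastic oracle. Under further assumptions on the policy class, \cite{NK} safely reaches near-global optimality with $\Ot(\eps^{-6})$ samples. Without constraints, variance-reduced policy gradient needs $O(\eps^{-3})$ episodes~\cite{XGG}. The corresponding oracle lower bound~\cite{Arj} uses a dimension that grows with $1/\eps$, so it does not apply to a fixed policy class.

In fixed dimension, stationary points can be found by trapping the gradient flow~\cite{BM,HZ}. Trapping is combined with descent in~\cite{ZSS}, and used with noisy gradients for Polyak--\L ojasiewicz objectives in~\cite{OW}. Fixed-dimensional lower bounds for exact oracles appear in~\cite{Vav,BM,HZ,GD7,FD}. These works place no safety requirement on the queries.

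\smallskip\noindent\textsc{Statement of Contributions:}
We strengthen the guarantees of~\cite{MMC} to a single one: with probability $1-\delta$, every executed policy is safe and an $\eps$-KKT point is returned within a budget fixed in advance. We then show that the budget is optimal, up to logarithms, in all but nine dimensions. The exponents of $1/\eps$ are as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & $d\le2$ & $d=3$ & $4\le d\le12$ & $d\ge13$\\\hline
all executed policies safe & $2$ & $7/3$ & in $[3-2/d,\,3]$ & $3$\\
only the output safe & $2$ & $2$ & in $[2,3]$ & $3$
\end{tabular}
\end{center}
The exponent $7/3$ balances two costs. A safe learner must certify a region before it can reach the far side, which costs the volume of the region. Comparing objective values across the region costs its surface area times the cost of one comparison.

Several ingredients are borrowed. Repeated updates on an importance-weighted model go back to~\cite{PS,Met}, and growing a certified safe region to~\cite{Sui}. The two parallel cuts and their invariant are from~\cite{BM,HZ}. Our lower bounds hide a descending path in a landscape that slopes back to the start, as in~\cite{Ald,Vav}, and one of them averages over the time at which the path becomes unknown, as in~\cite{Aar}.

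\section{Notation}

We write $\norm{\cdot}$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $\Bb(x,r)$ for a closed Euclidean ball, and $[v]_+=\max\{v,0\}$. The first coordinate vector is $e_1$, and $\partial_Xf=\nabla f^\top X$. A constrained Markov decision process (CMDP) consists of states, actions, an initial distribution, a transition kernel $P$, a reward $R_0$ and a cost $R_1$. A policy $\pi_\theta(a|s)$, $\theta\in\R^d$, is a density with respect to a fixed measure on the actions. Asymptotic notation refers to $\eps\to0$, with $d$ and the constants in the assumptions fixed. The symbol $\Ot$ hides powers of $\log(1/(\eps\delta))$.

\section{Problem Statement}

Fix a horizon $T\ge1$, a discount factor $\gamma\in(0,1)$ and $\alpha>0$. For $q\in\{0,1\}$, the returns of an episode are $G_q=(-1)^{q+1}\sum_{k=0}^T\gamma^kR_q(s_k,a_k,s_{k+1})$, and $V_q(\theta)$ is the mean of $G_q$ under $\pi_\theta$. The problem is
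\[
\min_{\theta\in\R^d}V_0(\theta)\qquad\text{s.t.}\qquad V_1(\theta)\le0 .
\]
Points of $\Cc=\{V_1\le0\}$ are called \emph{safe}.

\begin{assumption}[Bounded rewards]\label{a1}
$|R_0|,|R_1|\le B$.
\end{assumption}

\begin{assumption}[Smooth policies]\label{a2}
For all $a,s$, the density $\pi_\theta(a|s)$ is positive, and $\theta\mapsto\log\pi_\theta(a|s)$ has an $L$-Lipschitz gradient with entries bounded by $\tilde B$.
\end{assumption}

\begin{assumption}[Safe start and constraint qualification]\label{a3}
A safe point $\theta_1$ is known. For some $\nu\in(0,1]$, we have $A(\theta):=\norm{\nabla V_1(\theta)}^2-2\alpha V_1(\theta)\ge\nu^2$ on $\Cc$.
\end{assumption}

Assumptions~\ref{a1} and~\ref{a2} are those of~\cite{MMC}, whose convergence result also bounds $A$ from below along the random iterates. We state that bound on $\Cc$ so that it is a property of the instance. All three assumptions are in force from now on.

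For $g_0,g_1\in\R^d$ and $v\le0$, let $\Pi(g_0,g_1,v)$ be the projection of $-g_0$ onto
\begin{equation}\label{ball}
\{\xi:\alpha v+g_1^\top\xi+\tfrac12\norm\xi^2\le0\}=\Bb\big(-g_1,\sqrt{\norm{g_1}^2-2\alpha v}\,\big),
\end{equation}
and let $\xi(\theta)=\Pi(\nabla V_0(\theta),\nabla V_1(\theta),V_1(\theta))$. The exact update of~\cite{MMC} with stepsize $h$ is $p(\theta)=\theta+h\xi(\theta)$. We call $\theta$ an \emph{$\eps$-KKT point} if it is safe and $\norm{\xi(\theta)}\le\eps$. This is the criterion of~\cite{MMC}, up to the factor $h$.

An algorithm knows the policy class, $\theta_1$ and the constants above, but not $P$. It chooses the parameter of each episode adaptively, possibly at random. Let $\Nf(\eps,\delta)$ be the least $N$ such that some algorithm, using at most $N$ episodes, returns an $\eps$-KKT point with probability at least $1-\delta$ on every instance. Define $\Ns(\eps,\delta)$ in the same way, except that success also requires every episode to use a safe parameter. Clearly $\Nf\le\Ns$. Our goal is to determine both quantities. We assume $\eps\le\nu$.

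\section{RL-TRAP: Safe RL via Local Models and Trapping}

Episodes generated by $\pi_x$ describe $V_0$ and $V_1$ on a ball around $x$ whose radius does not depend on $\eps$. Set
\[
\Gamma=(T+1)\sqrt d\,\tilde B,\qquad K=\max\big\{1,\alpha,\Gamma,\,3(T+1)B\,(1+\Gamma+\Gamma^2+(T+1)L)\big\}.
\]
Given $N$ independent episodes of $\pi_x$, define
\[
\hat V_q(\theta)=\frac1N\sum_{i=1}^NG_q^i\prod_{k=0}^T\frac{\pi_\theta(a^i_k|s^i_k)}{\pi_x(a^i_k|s^i_k)} .
\]
We call $(\hat V_0,\hat V_1)$ an \emph{$\omega$-model at $x$} if $|\hat V_q-V_q|\le\omega$ and $\norm{\nabla\hat V_q-\nabla V_q}\le\omega$ on $\Bb(x,1/K)$ for both $q$.

\begin{lemma}[Statistical properties of local models]\label{model}
\leavevmode
\begin{enumerate}
\item[(i)] $V_q$ and $\nabla V_q$ are bounded by $K$, and $\nabla V_q$ is $K$-Lipschitz. The same holds for $\hat V_q$ on $\Bb(x,1/K)$.
\item[(ii)] If $\omega\le1$ and $N\ge32K^2\omega^{-2}\big(d\log(9/\omega)+\log(8/\delta')\big)$, then $(\hat V_0,\hat V_1)$ is an $\omega$-model at $x$ with probability at least $1-\delta'$.
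\end{enumerate}
\end{lemma}
\begin{proof}
(i): The logarithm of each product has a gradient that is bounded by $\Gamma$ and $(T+1)L$-Lipschitz. On $\Bb(x,1/K)$ the product is therefore at most $3$, and its gradient is bounded by $3\Gamma$ and $3(\Gamma^2+(T+1)L)$-Lipschitz. So each summand has the stated properties. The product is the likelihood ratio of the episode, hence each summand has mean $V_q(\theta)$, and we may differentiate under the expectation. Since $x$ is arbitrary, the bounds on $V_q$ are global.

(ii): The average of $N$ independent centered vectors of norm at most $b$ exceeds $u$ in norm with probability at most $2e^{-Nu^2/(2b^2)}$~\cite[Theorem 3.5]{Pin}. Apply this with $b=2K$ and $u=\omega/2$ to the four errors, at each point of an $\omega/(4K)$-net of the ball with at most $(9/\omega)^d$ points. The errors are $2K$-Lipschitz, which gives the bound off the net.
\end{proof}

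\begin{lemma}[Properties of the update direction]\label{dir}
Let $\theta$ be safe. Evaluate all functions at $\theta$, and set $\lambda=\min\{1,\sqrt A/\norm{\nabla V_1-\nabla V_0}\}\ge\nu/(2K)$.
\begin{enumerate}
\item[(i)] If $\norm\xi\le\eps$, then some $u\ge0$ satisfies $\norm{\nabla V_0+u\nabla V_1}\le2K\eps/\nu$ and $u|V_1|\le4K^2\eps/(\alpha\nu)$.
\item[(ii)] If $\partial_XV_1\le0$, then $\norm\xi\norm X\ge-\lambda\,\partial_XV_0$.
\item[(iii)] If $\norm{g_q-\nabla V_q}\le\omega$ for both $q$, $v\le0$ and $|v-V_1|\le2\omega$, then $\norm{\Pi(g_0,g_1,v)-\xi}\le3\omega+4\alpha\omega/\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Projecting onto a ball gives $\xi=-\lambda\nabla V_0-(1-\lambda)\nabla V_1$, and (ii) follows. For (i), take $u=(1-\lambda)/\lambda\le2K/\nu$. If $u>0$, the inequality in~\eqref{ball} is tight, so $\alpha|V_1|\le2K\eps$. For (iii), the projection of a point onto a ball is $1$-Lipschitz in each of the point, the center and the radius. The radius changes by at most $4\alpha\omega/\nu$ when $V_1$ is replaced by $v$, and then by at most $\omega$ when $\nabla V_1$ is replaced by $g_1$.
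\end{proof}

By (i), our upper bounds also hold for the usual approximate KKT conditions.

We next run the update of~\cite{MMC} on a model, without collecting new episodes. Let $0<r\le1/K$ and $\omega=\omega_r:=r\eps\nu/(300K)$. Given an $\omega$-model, put $\tilde V_1=\hat V_1+\omega$, and put $\hat\xi=\Pi(\nabla\hat V_0,\nabla\hat V_1,\tilde V_1)$ where $\tilde V_1\le0$. A point $y$ in the ball of the model is \emph{certified} if $\tilde V_1(y)\le0$ and $\norm{\hat\xi(y)}\le\eps/2$. By Lemma~\ref{dir}(iii), certified points are $\eps$-KKT points.

The routine $\textsc{Descend}(x,r)$ starts at $y_0=x$ if $\tilde V_1(x)\le0$, and at $y_0=x-\frac{16\omega}{\nu}\nabla\hat V_1(x)/\norm{\nabla\hat V_1(x)}$ otherwise. It iterates $y_{i+1}=y_i+h\hat\xi(y_i)$ with $h=r/(4K)$. It returns the first $y_i$ that is certified or satisfies $\norm{y_i-y_0}\ge r/2$.

\begin{lemma}[Safe descent on a model]\label{descend}
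Let $x$ be safe, and take an $\omega_r$-model whose ball contains $\Bb(x,r)$. Then all $y_i$ are safe and lie in $\Bb(x,r)$. The routine terminates, and its output $y$ is certified or satisfies $V_0(y)\le V_0(x)-\eps r/16$.
\end{lemma}
\begin{proof}
If $\tilde V_1(x)>0$, then $V_1(x)>-2\omega$. Hence $\norm{\nabla V_1(x)}^2\ge\nu^2-4\alpha\omega\ge\nu^2/4$ and $\norm{\nabla\hat V_1(x)}\ge\nu/4$. This gives $\tilde V_1(y_0)\le2\omega-4\omega+128K\omega^2/\nu^2\le0$. In both cases $\tilde V_1(y_0)\le0$ and $\norm{y_0-x}\le16\omega/\nu\le r/4$.

Suppose that $\tilde V_1(y_i)\le0$ and that the routine continues, and write $\hat\xi=\hat\xi(y_i)$. The ball~\eqref{ball} contains $0$, so $\nabla\hat V_0(y_i)^\top\hat\xi\le-\norm{\hat\xi}^2$ and $\norm{\hat\xi}\le K$. The step thus has length at most $r/4$, and $y_{i+1}\in\Bb(x,r)$. Since $hK\le1$, smoothness and~\eqref{ball} give the moving balls inequalities
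\[
\tilde V_1(y_{i+1})\le(1-\alpha h)\tilde V_1(y_i)\le0,\qquad
\hat V_0(y_i)-\hat V_0(y_{i+1})\ge\tfrac h2\norm{\hat\xi}^2\ge\tfrac\eps4\norm{y_{i+1}-y_i}.
\]
The first proves safety. The second proves termination, because each step lowers $\hat V_0$ by at least $h\eps^2/8$. If $y$ is not certified, summing gives $\hat V_0(y)\le\hat V_0(y_0)-\eps r/8$. Hence
\[
V_0(y)\le V_0(x)+16K\omega/\nu+2\omega-\eps r/8\le V_0(x)-\eps r/16.\qedhere
\]
\end{proof}

Each call costs $\Ot(\eps^{-2})$ episodes and advances by a constant distance. For $d\le3$ we can advance much further at the same cost. Let $\rho=\nu/(8K)$.

\begin{lemma}[Geometry of the safe set]\label{geom}
\leavevmode
\begin{enumerate}
\item[(i)] If $x$ is safe, some $y\in\Bb(x,\rho)$ has $V_1(y)\le-\rho\nu/4$.
\item[(ii)] If $D=\operatorname{dist}(x,\Cc)\le\nu/K$, then $D\le2[V_1(x)]_+/\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
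(i): If $\norm{\nabla V_1(x)}\ge\nu/2$, a step of length $\rho$ against this gradient gives $V_1(y)\le-\rho\nu/2+K\rho^2/2$. Otherwise $V_1(x)\le-3\nu^2/(8K)$ by Assumption~\ref{a3}, and we take $y=x$.

(ii): Let $D>0$ and let $\bar x$ be a nearest safe point. Then $V_1(\bar x)=0$ and $\norm{\nabla V_1(\bar x)}\ge\nu$, so $x-\bar x$ is a positive multiple of $\nabla V_1(\bar x)$. Thus $V_1(x)\ge\nu D-KD^2/2\ge\nu D/2$.
\end{proof}

Let $d\le3$. For $z\in\Z^d$, let $C_z$ be the closed cube of side $\rho$ centered at $c_z=\theta_1+\rho z$. It lies in $\Bb(c_z,\rho)$. Two lattice points are \emph{neighbors} if $|z-z'|_\infty=1$. We use two operations on the lattice.

\emph{Test.} Take a $(\rho\nu/8)$-model whose ball contains $\Bb(c_z,2\rho)$, and minimize $\hat V_1$ over $\Bb(c_z,2\rho)$. If the minimum is at most $-\rho\nu/8$, declare $z$ \emph{open} and store a minimizer $\vartheta_z$ as its \emph{anchor}. Anchors are safe. By Lemma~\ref{geom}(i), a tested point whose cube meets $\Cc$ is open. The origin is open from the start, with $\vartheta_0=\theta_1$, and no point is tested twice. If $z'$ is an open neighbor of $z$, then $\Bb(c_z,2\rho)\subset\Bb(\vartheta_{z'},6\rho)$. So $z$ can be tested with $\Ot(1)$ episodes of the safe policy $\pi_{\vartheta_{z'}}$.

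\emph{Evaluation.} For open $z$, let
\[
f(z)=\min_{x\in C_z}\big(V_0(x)+\Lambda[V_1(x)]_+\big),\qquad\Lambda=8K/(\nu\rho).
\]
Replacing $V_q$ by a model at $\vartheta_z$ gives an estimate $\hat f(z)$ with error at most $e$, at a cost of $\Ot(1+e^{-2})$ safe episodes. Note that $f\ge-K$ and $f(0)\le K$.

For a box $Q\subset\Z^d$, let $\partial Q$ be the set of its points that lie on a face.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} RL-TRAP
\smallskip\hrule\smallskip
\noindent\textbf{If $d\ge4$:} set $x=\theta_1$. Build an $\omega_{1/K}$-model at $x$ and set $x\leftarrow\textsc{Descend}(x,1/K)$. Repeat until $x$ is certified, and return $x$.

\smallskip\noindent\textbf{If $d\le3$:} set $z=0$, $\ell=\lceil\eps^{-2/d}\rceil$ and $u=\eps\rho/(13000\log(2\ell))$.
\begin{enumerate}
\item \emph{Explore.} Let $Q=z+\{-\ell,\dots,\ell\}^d$. By breadth-first search with safe tests, find the set $U$ of points joined to $z$ by a chain of open neighbors in $Q$. Evaluate $f$ within $u\ell$ at $z$ and on $U\cap\partial Q$. If some $y\in U\cap\partial Q$ has $\hat f(y)\le\hat f(z)-3u\ell$, set $z\leftarrow y$ and repeat this step. Otherwise set $\sigma=5u$.
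\item \emph{Trap.} While the longest side of $Q$ has length $w\ge3$:
\begin{enumerate}
\item Take the two cross-sections (\emph{cuts}) of $Q$ orthogonal to that side, at distance $\lfloor w/3\rfloor$ from its ends. Evaluate $f$ within $uw$ at $z$ and at the points of $U$ on the cuts.
\item Among the points of $U$ on the cuts, let $z'$ minimize $\hat f(y)+\sigma|y-z|_\infty$. If there are none, or if the minimum exceeds $\hat f(z)-2uw$, let $z'=z$.
\item Take a cut farthest from $z'$, and delete the part of $Q$ strictly beyond it. Set $z\leftarrow z'$ and $\sigma\leftarrow\sigma+24u$.
\end{enumerate}
\item \emph{Certify.} Build an $\omega_{\rho/2}$-model at $\vartheta_z$, and return any certified point in its ball.
\end{enumerate}
\hrule\medskip

Every model uses fresh episodes and $\delta'=\delta/M$ in Lemma~\ref{model}. Here $M$ is the deterministic bound on the number of models obtained below, which is polynomial in $1/\eps$. The algorithm halts if it exceeds its budget or if a step is undefined. For $d\le3$ it searches known functions of at most three variables, which uses no episodes.

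\section{Anytime Safety and Convergence Properties of RL-TRAP}

Apply Lemma~\ref{model} conditionally on the past and take a union bound. With probability at least $1-\delta$, the first $M$ models all have their nominal accuracy. Throughout this section we work on that event.

\begin{proposition}[Guarantees in every dimension]\label{upper1}
For any $d$, with probability at least $1-\delta$, the first branch of Algorithm~1 has only safe iterates and returns an $\eps$-KKT point. It uses
\[
O\Big(\frac{K^8}{\nu^2\eps^3}\Big(d\log\frac{2K}\eps+\log\frac1\delta\Big)\Big)
\]
episodes, with an absolute implied constant.
\end{proposition}
\begin{proof}
By Lemma~\ref{descend} and induction, all iterates are safe, and each round except the last lowers $V_0$ by $\eps/(16K)$. Since $|V_0|\le K$, there are at most $M=1+32K^2/\eps$ rounds. Multiply by the batch size in Lemma~\ref{model} for $\omega=\eps\nu/(300K^2)$.
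\end{proof}

\begin{lemma}[The trap closes]\label{trap}
Let $d\le3$. Step~1 is executed at most $1+2K/(u\ell)$ times, and the loop in Step~2 at most $15\log(2\ell)$ times. At the end of Step~2, $z$ is open, $f(z)\le K$, all neighbors of $z$ have been tested, and $f(y)>f(z)-\eps\rho/32$ for every open neighbor $y$.
\end{lemma}
\begin{proof}
Each move in Step~1 lowers $f(z)$ by at least $u\ell$, which gives the first count. When Step~1 ends, the following invariant holds:
\begin{equation}\label{inv}
z\in U\cap Q,\qquad f(y)+\sigma|y-z|_\infty>f(z)\quad\text{for all }y\in U\cap\partial Q .
\end{equation}
Consider one pass of Step~2, and let $\Phi(y)=f(y)+\sigma|y-z|_\infty$. In both cases of (b), the error bounds give $\Phi(z')\le f(z)$, and $\Phi(y)>\Phi(z')-4uw$ for all $y\in U$ on the cuts. In particular $f(z')\le f(z)$. By the triangle inequality,
\[
f(y)+\sigma|y-z'|_\infty-f(z')\ge\Phi(y)-\Phi(z').
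\]
For $y\in U$ on the old boundary, the right side is positive by~\eqref{inv}. For $y\in U$ on the chosen cut, it exceeds $-4uw$. The cuts are at least $w/3$ apart, so such $y$ satisfy $|y-z'|_\infty\ge w/6$. Hence~\eqref{inv} holds for the new box, with $z'$ and $\sigma+24u$.

Each pass multiplies one side by at most $4/5$, so there are at most $d\log_{5/4}(2\ell)\le15\log(2\ell)$ passes. The final $\sigma$ is at most $400u\log(2\ell)<\eps\rho/32$. The strict inequality in~\eqref{inv} forces $z\notin\partial Q$. Since all sides end with length at most $2$, the final $\partial Q$ is exactly the set of neighbors of $z$. The search in Step~1 tested them all and put the open ones in $U$, so~\eqref{inv} gives the claim.
\end{proof}

\begin{proposition}[Guarantees in low dimension]\label{upper2}
Let $d\le3$.
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$, RL-TRAP executes only safe policies and returns an $\eps$-KKT point. It uses $\Ot(\eps^{-2}+\eps^{-3+2/d})$ episodes.
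\item[(ii)] $\Nf(\eps,\delta)=\Ot(\eps^{-2})$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): All episodes are run at anchors, which are safe. We show that Step~3 finds a certified point. Let $x\in C_z$ attain $f(z)$, and let $\bar x$ be a nearest safe point. We have $\norm{x-\vartheta_z}\le3\rho\le\nu/K$ and $\Lambda[V_1(x)]_+\le2K$. Lemma~\ref{geom}(ii) then gives $\norm{x-\bar x}\le\rho/2$ and
\[
V_0(\bar x)\le V_0(x)+(2K/\nu)[V_1(x)]_+\le f(z).
\]
Every safe $y\in\Bb(\bar x,\rho/2)$ is within $\rho$ of $x$, so it lies in $C_z$ or in the cube of a neighbor of $z$. Such a neighbor was tested and its cube meets $\Cc$, so it is open. By Lemma~\ref{trap}, $V_0(y)>V_0(\bar x)-\eps\rho/32$.

The ball of the final model contains $\Bb(\bar x,\rho/2)$. We have just excluded the second alternative of Lemma~\ref{descend} for $\textsc{Descend}(\bar x,\rho/2)$. Hence the ball contains a certified point.

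It remains to count episodes. The faces and cuts of a box with longest side $w$ have $O(w^{d-1})$ points. Evaluating them within $uw$ costs
\begin{equation}\label{facecost}
\Ot\big(w^{d-1}(1+(uw)^{-2})\big)=\Ot(\ell^{d-1}+\eps^{-2}),
\end{equation}
because $d\le3$. Each search costs $\Ot(\ell^d)$, and Step~3 costs $\Ot(\eps^{-2})$. By Lemma~\ref{trap}, the number of models is polynomial in $1/\eps$, and the total cost is
\[
\Ot\big((1+(\eps\ell)^{-1})(\ell^d+\eps^{-2})\big)=\Ot(\eps^{-2}+\eps^{-3+2/d}).
\]

(ii): Take $\ell=\lceil1/\eps\rceil$ and omit the search. Test each point $y$ on a face or cut when it is first needed, using a model at the possibly unsafe point $c_y$. Let $U$ be the set of points found open. All points of $\partial Q$ have then been tested at every stage, so the proofs of Lemma~\ref{trap} and of (i) still apply. There are $\Ot(1)$ rounds, each of cost~\eqref{facecost}, which is $\Ot(\eps^{-2})$.
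\end{proof}

\section{Lower Bounds on the Number of Episodes}

In this section $\delta=1/4$ and $\eps$ is sufficiently small. The letters $c,C$ denote positive constants that depend only on $d$ and $\alpha$, and may change between occurrences. We write points as $(t,y)\in\R\times\R^{d-1}$.

Call a pair of smooth functions $(V_0,V_1)$ \emph{regular} if its derivatives of orders $0,\dots,4d$ are bounded by $C$, and $A\ge c$ on $\Cc$. The constants are those produced by the constructions below. We first turn regular pairs into CMDPs.

\begin{lemma}[Realization of value functions]\label{real}
There are $B_*,\nu_*>0$, depending only on $d$ and $\alpha$, and a fixed choice of states, actions, rewards and policies, with the following property. Each regular pair with a safe initial point is the pair of value functions of some kernel $P$, and Assumptions~\ref{a1}--\ref{a3} hold with $B=B_*$, $\tilde B=L=1$ and $\nu=\nu_*$. An episode of $\pi_\theta$ reveals only an action $a=\theta+Z$ and two conditionally independent signs with means
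\[
m_q(a)=B_*^{-1}\Big(\prod_{i=1}^d(1-\partial_i^2)^2\,V_q\Big)(a)\in[-\tfrac12,\tfrac12].
\]
The law of $Z$ is fixed and has exponential tails.
\end{lemma}
\begin{proof}
Let the actions be $\R^d$. In every state let $\pi_\theta$ be the law of $\theta+Z$, where $Z$ has density $\prod_i\frac14(1+|z_i|)e^{-|z_i|}$. The entries of the score are $z_i/(1+|z_i|)$, which are bounded by $1$ and $1$-Lipschitz.

From the initial state, action $a$ leads to an absorbing state $(b_0,b_1)\in\{\pm1\}^2$ whose entries are independent with means $m_q(a)$. This transition has $R_0=-B_*b_0$ and $R_1=B_*b_1$, and later rewards vanish. For large $B_*$ we have $|m_q|\le1/2$.

Integration by parts shows that convolution with $\frac12e^{-|x|}$ inverts $1-\partial^2$ on functions with bounded derivatives. Each coordinate of $Z$ is the sum of two independent variables with this density. Hence $B_*\E\,m_q(\theta+Z)=V_q(\theta)$.
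\end{proof}

From now on, assume $B\ge B_*$, $\tilde B,L\ge1$ and $\nu\le\nu_*$. We use three tools.

\emph{Comparison of runs.} Run an algorithm on two kernels with the same $m_1$, and with means $m_0,m_0'$ in $[-\frac12,\frac12]$. Stop both runs by the same rule. Signs with means $m,m'$ in this interval have Kullback--Leibler divergence at most $\frac43(m-m')^2$. By the chain rule and Pinsker's inequality, the total variation distance of the stopped runs satisfies
\begin{equation}\label{tv}
\mathrm{TV}(\Pb,\Pb')^2\le\E_{\Pb}\sum_{a}(m_0(a)-m_0'(a))^2 ,
\end{equation}
where the sum is over the actions whose signs are observed. If $m_0'$ is random, Jensen's inequality bounds the squared mean distance by the mean of the right side.

\emph{Excluding KKT points.} Put $\sigma=C_*\eps$. Call $X$ an \emph{escape direction} at a safe point if $\norm X\le C$, $\partial_XV_1\le0$ and $\partial_XV_0\le-c\sigma$. These constants, and those of regularity, will not depend on $C_*$. For large $C_*$, Lemma~\ref{dir}(ii) shows that a point with an escape direction is not an $\eps$-KKT point. It also has $\norm{\nabla V_0+u\nabla V_1}>\eps$ for all $u\ge0$, so the lower bounds hold for the usual KKT conditions too.

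\emph{Building constraints.} Fix a smooth $\kappa$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, with $\kappa'<0$ on $(0,1)$ and $\kappa(1-x)=1-\kappa(x)$. We take $V_1=\frac12-F$ with $0\le F\le1$. Where $F\ge3/4$ we have $A\ge\alpha/2$. Suppose that $F\in[\frac12,\frac34]$, and that locally $F$ or $1-F$ equals $\kappa(f_1)\kappa(f_2)$. Both factors are then at least $1/4$, and one is at most $\sqrt3/2$. Therefore
\begin{equation}\label{prod}
\nabla F=p_1\nabla f_1+p_2\nabla f_2\quad\text{with}\quad\max\{|p_1|,|p_2|\}\ge c .
\end{equation}

\begin{proposition}[Cost of estimation]\label{lower1}
For every $d$, $\Nf\ge c\eps^{-2}$.
\end{proposition}
\begin{proof}
Take $\theta_1=0$, $F=\kappa(|t|-1)$ and $V_0^\pm=\pm\sigma t\,\kappa(|t|-2)$. Both pairs are regular. For $V_0^+$, the vector $-e_1$ is an escape direction at safe points with $t\ge-1$. For $V_0^-$, so is $e_1$ at safe points with $t\le1$. The two sets of $\eps$-KKT points are thus disjoint, and the two runs are at distance at least $1/2$. By~\eqref{tv}, $CN\sigma^2\ge1/4$.
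\end{proof}

The next instance is a chain of blocks. In each block the safe set widens into a cone and then splits into many tubes, only one of which leads on. A shallow trench in the objective runs to that tube. The learner must either detect the trench or certify the tubes one segment at a time.

\begin{proposition}[Cost of safety]\label{lower2}
For $d\ge3$, $\Ns\ge c\,(\eps\log(1/\eps))^{-3+2/d}$.
\end{proposition}
\begin{proof}
Consider a safe algorithm with budget $N$. We may assume $N\le\eps^{-3}$. Choose $W=\lceil C\log(1/\eps)\rceil\ge20$ such that $N\,\Pb(\norm Z>W)\le0.01$, and replace $Z$ by $0$ whenever $\norm Z>W$. Each action is now within $W$ of its parameter, and on every regular instance the algorithm fails with probability at most $0.26$. Set
\[
n=\lfloor c_1(\sigma W)^{-2}\rfloor,\quad\ell=\lceil C_1Wn^{1/d}\rceil,\quad J=\lfloor(\sigma\ell)^{-1}\rfloor,\quad Y=\{v\in3W\Z^{d-1}:\norm v\le\ell/4\},
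\]
where $c_1$ is small and $C_1$ is large. Since $d\ge3$, $J\to\infty$ as $\eps\to0$.

\smallskip\emph{Step 1: the instances.} Mollifying piecewise linear functions gives smooth $r,\beta,w$ on $[0,4\ell]$ such that:
\begin{itemize}
\item $r=2$ on $[0,2]$, $0\le r'\le1$, and $r(t)\ge t-1$;
\item $\beta=0$ on $[0,2W]$, $\beta=1$ on $[\ell,4\ell]$, $0\le\beta(t)\le2t/\ell$, and $\beta(t)\ge t/(4\ell)$ for $t\ge5W$;
\item $w\ge1$, $w=1$ near $0$ and $4\ell$, $w'\le2$, and $w'=2$ on $[2,3\ell+2]$;
\item the derivatives of $r$, $\ell\beta$ and $w$ of orders $1,\dots,4d$ are bounded by $C$.
\end{itemize}
Let $\zeta(x)=1-\kappa((x-1)/4)$. An instance is given by $v_1,\dots,v_J\in Y$. Block $j$ is the slab $0\le t\le4\ell$ in local coordinates with origin $(4\ell(j-1),v_1+\dots+v_{j-1})$. In these coordinates, put $\mu(t)=\beta(t)v_j$, $D=\norm{y-\mu(t)}$, and
\begin{align*}
F&=\kappa(t-\ell)\,\kappa(\norm y-r(t))+(1-\kappa(t-\ell))\sum_{v\in Y}\kappa(\norm{y-v}-2)\,\kappa(t-\tau_v),\\
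V_0&=\sigma\big[-4\ell(j-1)-t+w(t)\zeta(D)\big].
\end{align*}
Here $\tau_{v_j}=\infty$, and $\tau_v=3\ell$ for $v\ne v_j$. Consecutive blocks join smoothly. Extend the formulas before the first block and after the last by keeping $r,\beta,w$ constant. Then, in global coordinates, multiply $F$ by $\kappa(-t)\kappa(t-4\ell J)$ and $V_0$ by $\kappa(-t-2)\kappa(t-4\ell J-2)$. The initial point is $\theta_1=0$.

The derivatives are bounded because $\sigma\ell J\le1$. The tubes are disjoint and start well inside the cone. So wherever $0<F<1$, either $F$ or $1-F$ is locally $\kappa(f_1)\kappa(f_2)$, with $\nabla f_1=\pm e_1$. Either $\kappa(f_2)$ is locally constant, or $\norm{\nabla_yf_2}=1\ge|\partial_tf_2|$. By~\eqref{prod}, the pair is regular. The same argument applies if tubes end at any $\tau_v\in[\ell+2,3\ell]$.

\smallskip\emph{Step 2: all $\eps$-KKT points have global coordinate $t\ge4\ell J$.} At any other safe point, let $X_\parallel=(1,\mu')$ and, if $D>0$, $X_\perp=(0,(\mu-y)/D)$. Then
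\[
\partial_{X_\parallel}V_0=\sigma(w'\zeta(D)-1),\qquad\partial_{X_\perp}V_0=-\sigma w\,\zeta'(D)\le0 .
\]
Note that $\zeta(2)<1/2<\zeta(4)$. Note also that safe points with $D>3$ have $2<t<3\ell+1$, and hence $w'=2$. We give an escape direction in each case.

If $D\le2$, use $X_\parallel$. Here $F=1$, except before the first block, where $F$ is nondecreasing in $t$.

If $2<D\le4$, use $X_\perp$. If $4<D\le5$, use $X_\perp-X_\parallel$. To see that $F$ does not decrease, observe that for $D\le5$ we have
\[
F=\begin{cases}\kappa(D-r(t)),&0\le t\le2W,\\ 1,&2W\le t\le\ell,\\ 1-(1-\kappa(t-\ell))(1-\kappa(D-2)),&t\ge\ell .\end{cases}
\]
The middle case uses $\norm y\le t/2+5<r(t)$. Before the first block only $X_\perp$ is needed, and it leaves the cutoff unchanged.

If $D>5$, then $\nabla V_0=\sigma e_1$. If $t\ge\ell+1$ or $\norm y\le r(t)$, then $\partial_tF\le0$, and we use $-e_1$. Otherwise only the first term of $F$ is present nearby, and we use $(-1,-y/\norm y)$.

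\smallskip\emph{Step 3: auxiliary instances.} Fix $j$ and all $v_i$ with $i\ne j$. Use the coordinates of block $j$, and write $v=v_j$. Besides the \emph{full} instance above, consider three regular instances that agree with it for $t\le0$.
\begin{itemize}
\item The \emph{closed} instance has the same objective, but $\tau_v=3\ell$, and $F=0$ for $t\ge3\ell+1$. Its constraint does not depend on $v$.
\item The \emph{null} instance has the closed constraint. Its objective is obtained by replacing $\zeta(D)$ with $1-\kappa(t-2W)(1-\zeta(\norm y))$ in block $j$, and multiplying by $\kappa(t-4\ell+1)$. It does not depend on $v$.
\item For $\tau\in[\ell+3W,2\ell-1]$, the \emph{$(v,\tau)$-shortened} instance is the null instance with $\tau_v=\tau$.
\end{itemize}
List the parameters chosen by the algorithm, followed by its output. Stop this list at the first point that is unsafe for the closed constraint, or at the $n$th point with $t\ge0$, if either occurs. The last point is recorded, but its episode is not. Let $E_v$ be the event that the stopped list meets $\{\norm{y-v}\le3,\ t\ge2\ell\}$. Write $\Pb_0$ for the law under the null instance, and $\Pb_v$ for the law under the closed one.

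\smallskip\emph{Step 4: few tubes can be explored.} Let $\tau=\ell+3Wi$ with $1\le i\le\lfloor\ell/(4W)\rfloor$, and let
\[
S_{v,\tau}=\{\norm{y-v}\le3,\ \tau-W\le t\le\tau+1\}.
\]
These windows are pairwise disjoint. There are at least $c(\ell/W)^d\ge100n$ of them, if $C_1$ is large.

The null and $(v,\tau)$-shortened kernels differ only on $\{\norm{y-v}\le3,\ t\ge\tau\}$. A point that is safe for the shortened instance and within $W$ of this set lies in $S_{v,\tau}$, because the tube axes are at least $3W$ apart. So the two runs can be coupled up to and including the first point that lies in $S_{v,\tau}$ or is unsafe for the shortened instance. On $E_v$ such a point occurs in the stopped list. The probability that it is unsafe for the shortened instance is at most $0.26$. Hence
\[
\Pb_0(E_v)\le0.26+\Pb_0(\text{the stopped list meets }S_{v,\tau}).
\]
The stopped list meets at most $n$ windows. Averaging over $(v,\tau)$ gives $|Y|^{-1}\sum_v\Pb_0(E_v)\le0.27$.

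\smallskip\emph{Step 5: the trench is not detected.} Observed actions $(t,y)$ have $t\le3\ell+1+W$. There, the means $m_0$ of the null and closed instances agree if $t\le2W$, and otherwise differ by at most $C\sigma t$. For $t\ge5W$ they differ only if $\norm{y-\beta(t)v}\le5$. Since $\beta(t)\ge t/(4\ell)$, the fraction of such $v\in Y$ is at most
\[
C(W/\ell+1/t)^{d-1}\le C(W/t)^2 .
\]
So the squared difference, averaged over $v$, is at most $C\sigma^2W^2$ at every observed action. Only the at most $n$ episodes whose parameter has $t\ge0$ contribute. For small $c_1$, inequality~\eqref{tv} gives $|Y|^{-1}\sum_v\Pb_v(E_v)\le0.28$.

\smallskip\emph{Step 6: conclusion.} Let $E_v'$ be the event that $E_v$ fails and that the stopped list is safe for the closed constraint. Its probability under $\Pb_v$, averaged over $v$, is at least $1-0.28-0.26=0.46$. The closed and full kernels differ only on $\{\norm{y-v}\le3,\ t\ge3\ell\}\cup\{t\ge4\ell\}$. On $E_v'$ all listed points are farther than $W$ from this set. So $E_v'$ has the same probability under the full instance.

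With average probability at least $0.2$, the run on the full instance therefore succeeds and satisfies $E_v'$. By Step~2 its output is then unsafe for the closed constraint, so it is not in the stopped list. The list was thus stopped by the count, and $n$ episodes had parameters with $0\le t<4\ell$.

Finally, let $v_1,\dots,v_J$ be independent and uniform, and sum over the disjoint slabs. This gives $N\ge Jn/5\ge c(\sigma W)^{-3+2/d}$.
\end{proof}

In higher dimension the objective alone can force the exponent $3$. We surround a random trench by nested basins, called halls, at many scales. Each hall makes the nearby landscape predictable, while the position of the next one remains hidden.

\begin{proposition}[Cost in dimension at least $13$]\label{lower3}
For $d\ge13$, $\Nf\ge c\,\eps^{-3}/\log^2(1/\eps)$.
\end{proposition}
\begin{proof}
\emph{Step 1: a random path.} Let $n$ be the largest power of two with $n\le1/\sigma$. Define $n=\ell_k>\dots>\ell_0$ by letting $\ell_{j-1}$ be the least power of two that is at least $\sqrt{\ell_j}$, and stopping at the first value that is at most $2^{16}$. Then
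\[
\ell_0\ge2^9,\qquad\ell_{j-1}^2/2\le\ell_j\le\ell_{j-1}^2,\qquad2^k\le\log_2n .
\]
The interval $[0,n)$ is the only \emph{block} of level $k$. A block $I$ of level $j$ has length $\ell_j$, left endpoint $t_I$, first half $I^-$ and second half $I^+$. If $j\ge2$, then $I^-$ is partitioned into blocks of level $j-1$, the children of $I$. All intervals are half-open.

Let $c_0=1/(6\max|\kappa'|)$. For each block $I$ of level $j\ge1$, draw $U_I$ independently and uniformly from $\Bb(0,c_0\ell_j)\subset\R^{d-1}$. Define a path $\mu$ as follows. It vanishes for $t\le0$, and $\mu(n)=U_{[0,n)}$. At the right endpoint of a block $I$ with parent $I'$, it equals $\mu(t_{I'})+U_I$. It is constant on the first half of each block of level $1$. On each $I^+$ it interpolates between its end values, with weight a rescaled copy of $\kappa$.

The displacement over $I^+$ is at most $3c_0\ell_j$. So $\mu$ is smooth and $1$-Lipschitz, with bounded higher derivatives. By induction on $j$, we have $\norm{\mu(t)-\mu(t_I)}\le2c_0\ell_{j-1}\le\ell_{j-1}$ on $I^-$.

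\smallskip\emph{Step 2: the instance.} Given a time interval starting at $t_H$ and a width $w_H$, the corresponding \emph{hall} $H$ consists of the points $(t,y)$ with $t$ in the interval and
\[
\norm{y-\mu(t_H)}\le r_H(t):=10\min\{t-t_H,w_H\}.
\]
Each block $I$ of level $j$ has a hall with interval $I^-$ and width $\ell_{j-1}$. Each integer $0\le i<n$ has a \emph{short} hall with interval $[i,i+20)\cap[0,n)$ and width $20$. All these halls satisfy
\begin{equation}\label{center}
\norm{\mu(t)-\mu(t_H)}\le r_H(t)/10
\end{equation}
on their intervals. We add the \emph{background} hall $\{t\ge-5\}$, with $t_H=-5$.

For $-5\le t<n$, let $\age(t,y)=\min\{t-t_H:(t,y)\in H\}$. Let $g=1+2\,\age*\varphi$, where $\varphi$ is a smooth probability density supported in the unit ball. With $D=\norm{y-\mu(t)}$, define
\begin{gather*}
\zeta=1-\kappa(D-100),\qquad\chi=\kappa(-t-2)\,\kappa(t-n+3),\\
V_0=\sigma\chi\,(-t+\zeta g),\qquad F=\kappa\big(\tfrac1{10}\sqrt{1+\norm y^2}-t\big)\,\kappa(t-n+4),
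\end{gather*}
and take $\theta_1=e_1$. The derivatives are bounded because $\sigma\age\le2$. Call the two arguments of $\kappa$ in $F$ respectively $f_1$ and $f_2$. Their gradients have norm at least $1$. Where both lie in $(0,1)$, we have $\nabla f_2=e_1$ and $\norm{\nabla_yf_1}\ge1/20$. By~\eqref{prod}, the pair is regular.

Near safe points $\chi=1$. The short halls and the background give $\age\le20$ wherever $D\le104$. So $g$ and its derivatives are bounded by $C$ wherever $D\le101$.

\smallskip\emph{Step 3: all $\eps$-KKT points satisfy $\norm{y-\mu(n)}\le105$.} Let $\theta=(t,y)$ be safe. Define $X_\parallel=(1,\mu')$, $X_\perp=(0,(\mu-y)/D)$ and $X_-=20X_\perp-e_1$. We claim that if $D\ge100$, then
\begin{equation}\label{mono}
\partial_{X_\perp}g\le0,\qquad\partial_{X_-}g\le-2,\qquad\partial_{X_\perp}F\ge0,\qquad\partial_{X_-}F\ge0 .
\end{equation}
Let $z=(t',y')\in\Bb(\theta,1)$ lie in a hall $H$ other than the background. Put $r=r_H(t')$ and $v=y'-\mu(t_H)$. By~\eqref{center}, $\norm{y-\mu(t)-v}\le r/10+2$. Since $D\ge100$ and $\norm v\le r$, this gives $r\ge89$, and so $r/10+2\le r/8$.

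If $\norm v\ge r/2$, the angle between $v$ and $y-\mu(t)$ thus has cosine at least $0.9$. Moving $z$ by $\lambda X_\perp$ with $0\le\lambda\le1$ then lowers $\norm v$ by at least $\lambda/2$. If $\norm v<r/2$, then $z$ is far from the lateral boundary of $H$. Moreover, $r_H$ is $10$-Lipschitz and $t'-t_H\ge8$. In both cases $z+\lambda X_\perp$ and $z+\lambda X_-$ lie in $H$ for $0\le\lambda\le1/100$. The same is true of the background hall. Therefore
\[
\age(z+\lambda X_\perp)\le\age(z),\qquad\age(z+\lambda X_-)\le\age(z)-\lambda .
\]
Convolving proves the two claims about $g$.

Neither direction increases $f_2$. If $f_1>0$, then $\norm{\mu(t)}\le[t]_+\le(1+\norm y)/10$. This gives $\norm y\ge90$ and $\partial_{X_\perp}f_1\le-0.09$, hence $\partial_{X_-}f_1<0$. This proves~\eqref{mono}.

If $\zeta\ge3/4$, then $\partial_{X_-}D<0$ and~\eqref{mono} give $\partial_{X_-}V_0\le\sigma(1-2\zeta)\le-\sigma/2$. Choose a constant $c_2\in(0,1/2)$ with $c_2|\partial_{X_\parallel}g|\le1/2$ on $\{D\le101\}$. If $c_2\le\zeta\le3/4$, then $\partial_{X_\perp}V_0\le\sigma g\,\kappa'(D-100)\le-c\sigma$. If $\zeta\le c_2$, then $\partial_{X_\parallel}V_0\le-\sigma/2$ and $\partial_{X_\parallel}f_1<0$. So an escape direction exists unless $D\le101$ and $t>n-4$, which proves the assertion.

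\smallskip\emph{Step 4: an episode is informative about few parts of the path.} Let $\mathcal T$ be the set of left endpoints of the blocks of level $1$. Then $|\mathcal T|\ge2^{-k}n/\ell_1\ge cn/\log n$.

For $\tau\in\mathcal T$, let $\Fc_\tau$ be generated by the $U_I$ of the blocks that end by time $\tau$. It determines $\mu$ up to time $\tau$, and every hall with $t_H\le\tau$. Call the other halls \emph{hidden}. Define $\age_\tau$ and $g_\tau$ as before, without the hidden halls.

Let $I_j$ be the block of level $j$ containing $\tau$, and put $I_{k+1}^-=[0,n)$ and $\ell_{k+1}=2n$. For $t\in[\tau,n)$, let $\psi_\tau(t)=1/\ell_i$, where $i\ge2$ is the least index with $t\in I_i^-$. Put $\psi_\tau=0$ elsewhere. For given $t$ and $i$, at most $\ell_i$ values of $\tau$ have $t\in I_i^-$. Hence $\sum_\tau\psi_\tau(t)\le k$. We claim that, at each fixed $(t,y)$ with $\tau\le t<n$,
\begin{equation}\label{var}
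\E\big[(\age_\tau-\age)^2+\mathbf 1\{D\le101\}\,\big|\,\Fc_\tau\big]\le C\psi_\tau(t).
\end{equation}

A hidden hall containing $(t,y)$ is short or belongs to a block of level below $i$. So its radius is at most $\ell_{i-1}$. If $i\le k$, the triangle inequality and~\eqref{center} then place $(t,y)$ in the hall of $I_i$, which is not hidden. If $i=k+1$, use the background hall. Thus $0\le\age_\tau-\age\le\ell_i$, and the difference vanishes outside the hidden halls. This proves~\eqref{var} for $i=2$, as $\ell_2\le C$.

Let $i=j+1\ge3$, and let $I$ be the block of level $j$ containing $t$. We bound the conditional probability that $(t,y)$ lies in a hidden hall or has $D\le101$.
\begin{itemize}
\item Suppose $t\in I^+$. The hidden halls present at time $t$ are all short, so the event implies $D\le220$. The point $\mu(t)$ is a convex combination of two points, which contain as summands $U_I$ and $U_{I''}$, where $I''$ is the last child of $I$. These two vectors are independent of each other, of the other summands and of $\Fc_\tau$. One of them has weight at least $1/2$. So the probability is at most $(C/\ell_{j-1})^{d-1}$.
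\item Suppose $t\in I^-$. Then $I$ is a later sibling of $I_j$. The hidden halls present at time $t$ have radius at most $10\ell_{j-1}$ and contain $(t,\mu(t))$. So the event implies $\norm{y-\mu(t_I)}\le21\ell_{j-1}$. Now $\mu(t_I)=\mu(t_{I_{j+1}})+U_{I''}$, where $I''$ is the sibling just before $I$. The first summand is $\Fc_\tau$-measurable, and the second is independent of $\Fc_\tau$. So the probability is at most $(C\ell_{j-1}/\ell_j)^{d-1}\le(C/\ell_{j-1})^{d-1}$.
\end{itemize}
Since $d-1\ge12$ and $\ell_i\le\ell_{j-1}^4$, the probability is at most $C\ell_i^{-3}$. This proves~\eqref{var}.

Define an $\Fc_\tau$-measurable reference mean $m^\tau$ as follows. For $t\le\tau-1$ it equals $m_0$. For $t>\tau-1$ it is the mean that Lemma~\ref{real} assigns to the objective $\sigma\chi(-t+g_\tau)$. The difference between $V_0$ and this objective is $\sigma\chi((\zeta-1)g+g-g_\tau)$. So at an action $a=(t,y)$ with $\tau-1<t<n-2$,
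\[
(m_0(a)-m^\tau(a))^2\le C\sigma^2\Big(\mathbf 1\{D\le101\}+\int_{\Bb(a,1)}(\age_\tau-\age)^2\Big),
\]
and the two means agree at all other actions. Also, $\age_\tau=\age$ before time $\tau$. By~\eqref{var},
\[
\E[(m_0(a)-m^\tau(a))^2\mid\Fc_\tau]\le\phi_\tau(a):=C\sigma^2\Big(\mathbf 1\{\tau-1<t<\tau\}+\psi_\tau(t)+\int_{t-1}^{t+1}\psi_\tau\Big).
\]
The functions $\phi_\tau$ are deterministic, and $\sum_\tau\phi_\tau(a)\le C\sigma^2k$ for every $a$.

\smallskip\emph{Step 5: conclusion.} Fix an algorithm with budget $N$ that succeeds with probability at least $3/4$, and fix $\tau\in\mathcal T$. Stop the run, before the signs are seen, at the first action that brings the running sum of $\phi_\tau$ above $0.01$. Apply~\eqref{tv} conditionally on $\Fc_\tau$, with $\Pb$ the run on the reference kernel. The mean distance between this run and the true stopped run is at most $0.1$.

The reference run is independent of $\mu(n)=U_{[0,n)}$. By Step~3, it outputs an $\eps$-KKT point of the true instance with probability at most $(C/n)^{d-1}\le0.1$. So the true run succeeds without being stopped with probability at most $0.2$, and it is stopped with probability at least $1/2$. Therefore $\E\sum_a\phi_\tau(a)\ge1/200$, where the sum is over all actions of the true run.

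Summing over $\tau$ gives $CN\sigma^2k\ge|\mathcal T|/200\ge cn/\log n$. Since $n\ge1/(2\sigma)$ and $k\le\log n$, the result follows.
\end{proof}

Propositions~\ref{upper1}, \ref{upper2} and~\ref{lower1}--\ref{lower3}, together with $\Nf\le\Ns$, give our main result.

\begin{theorem}[Episode complexity of anytime safe RL]
Fix $d$, $\alpha$, $T$, $\gamma$ and $\delta\in(0,1/4]$, and constants $B\ge B_*$, $\tilde B,L\ge1$ and $0<\nu\le\nu_*$. Over the instances satisfying Assumptions~\ref{a1}--\ref{a3}, up to powers of $\log(1/\eps)$,
\[
\Ns\asymp\begin{cases}\eps^{-2},&d\le2,\\ \eps^{-7/3},&d=3,\\ \eps^{-3},&d\ge13,\end{cases}
\qquad\qquad
\Nf\asymp\begin{cases}\eps^{-2},&d\le3,\\ \eps^{-3},&d\ge13.\end{cases}
\]
For $4\le d\le12$, $\Ns$ lies between $\eps^{-3+2/d}$ and $\eps^{-3}$, up to such factors. The upper bounds hold for all values of the constants, and those on $\Ns$ are attained by RL-TRAP.
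\end{theorem}

\section{Conclusions}

We have given an anytime safe RL algorithm with an a priori episode budget, and shown that its exponent is optimal for $d\le3$ and for $d\ge13$. For $d=3$, safety during training multiplies the worst-case cost by $\eps^{-1/3}$, up to logarithms. For $d\le2$ and $d\ge13$ it costs at most logarithmic factors.

We have not determined the exponent for $4\le d\le12$, nor the optimal dependence on $T$ and $\nu$. The instances in Propositions~\ref{lower2} and~\ref{lower3} have safe sets of diameter of order $1/\eps$, so those bounds do not apply when the parameters are confined to a fixed compact set. The extension to several constraints is also left for future work.

\begin{thebibliography}{99}\small
\bibitem{Aar} S. Aaronson. Lower bounds for local search by quantum arguments. \emph{SIAM J. Comput.}, 2006.
\bibitem{Ald} D. Aldous. Minimization algorithms and random walk on the $d$-cube. \emph{Ann. Probab.}, 1983.
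\bibitem{AC} A. Allibhoy and J. Cort\'es. Control-barrier-function-based design of gradient flows for constrained nonlinear programming. \emph{IEEE Trans. Automat. Control}, 2024.
\bibitem{Arj} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.
\bibitem{AST} A. Auslender, R. Shefi and M. Teboulle. A moving balls approximation method for a class of smooth constrained minimization problems. \emph{SIAM J. Optim.}, 2010.
\bibitem{BM} S. Bubeck and D. Mikulincer. How to trap a gradient flow. \emph{SIAM J. Comput.}, 2024.
\bibitem{HZ} A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. \emph{Math. Program.}, 2025.
\bibitem{M26} P. Mestres, V. Gabbita, J. Siu, S. Esteban, H. Serneke, J. Burdick and A. Ames. Towards probabilistically safe reinforcement learning: theory and deployment on humanoid and aerial robots. arXiv:2611.19616.
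\bibitem{MMC} P. Mestres, A. Marzabal and J. Cort\'es. Anytime safe reinforcement learning. \emph{L4DC}, 2025. arXiv:2504.16417.
\bibitem{MMC2} P. Mestres, A. Marzabal and J. Cort\'es. Off-policy reinforcement learning with anytime safety guarantees via robust safe gradient flow. arXiv:2510.01492.
\bibitem{Met} A. Metelli, M. Papini, F. Faccio and M. Restelli. Policy optimization via importance sampling. \emph{NeurIPS}, 2018.
\bibitem{NK} T. Ni and M. Kamgarpour. A safe exploration approach to constrained Markov decision processes. \emph{AISTATS}, 2025.
\bibitem{OW} W. Ou and X. Wang. Tight heavy-tailed complexity bounds for optimizing Polyak--\L ojasiewicz objectives. arXiv:2609.03990.
\bibitem{PS} L. Peshkin and C. Shelton. Learning from scarce experience. \emph{ICML}, 2002.
\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 1994.
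\bibitem{Sui} Y. Sui, A. Gotovos, J. Burdick and A. Krause. Safe exploration for optimization with Gaussian processes. \emph{ICML}, 2015.
\bibitem{UAKK} I. Usmanova, Y. As, M. Kamgarpour and A. Krause. Log barriers for safe black-box optimization with application to safe reinforcement learning. arXiv:2207.10415.
\bibitem{UL} I. Usmanova and K. Levy. Safe primal-dual optimization with a single smooth constraint. arXiv:2505.09349.
\bibitem{Vav} S. Vavasis. Black-box complexity of local minimization. \emph{SIAM J. Optim.}, 1993.
\bibitem{XGG} P. Xu, F. Gao and Q. Gu. Sample efficient policy gradient methods with recursive variance reduction. \emph{ICLR}, 2020.
\bibitem{ZSS} H. Zhou, M. Sugiyama and T. Suzuki. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791.
\bibitem{GD7} Gradient descent is optimal for nonconvex optimization when $d\ge7$. Preprint, arXiv:2612.39689.
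\bibitem{FD} Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. Preprint, arXiv:2612.42959.
\end{thebibliography}

\end{document}
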